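# An elementary proof of the convergence rates for copula density estimation with log-concave marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariate density can be estimated in two stages: the marginals by log-concave maximum likelihood, and then a parametric copula by its score equation. Boonpatcharanon [2019] showed that, in a correctly specified and regular model, the copula parameter converges at rate $n^{-1/2}$ and the joint density at rate $n^{-2/5}$ in $L_1$, in every fixed dimension. We give a proof that uses no entropy bounds, Donsker classes or general Z-estimation theorem. One inequality between adjacent knots of the univariate estimator yields both marginal rates that we need. Taylor's formula and a pointwise comparison of densities do the rest.

We assume a smooth copula family with a bounded convex parameter set, identifiability on the closure of that set, nonsingular information, and a subset of the original integrability conditions. The original proof places a further shape condition on the marginals. Ours allows all log-concave marginals.

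# 1 Introduction

## 1.1 Motivation

Nonparametric estimates of a density on $\mathbb R^d$ deteriorate quickly as $d$ grows. One remedy is to describe the dependence by a parametric copula [Sklar, 1959] and to leave only the marginals nonparametric. We therefore suppose that the data have density

$$f_0(x)=c\big(F_{01}(x_1),\dots,F_{0d}(x_d);\theta_0\big)\prod_{j=1}^d f_{0j}(x_j), \tag{1.1}$$

where each $f_{0j}$ is a log-concave density with distribution function $F_{0j}$.

Boonpatcharanon [2019, Theorems 5.1–5.3] studied the two-stage estimator in this model. Under regularity conditions, that dissertation establishes consistency, a $\sqrt n$ expansion for the copula parameter, and the $L_1$ rate $n^{-2/5}$ for the joint density. Its argument is the only one we know of. It combines bracketing entropy, two Donsker classes, a semiparametric Z-estimation theorem and a Marshall-type inequality. The last of these requires a condition (LC): each marginal must be an exponential times a concave function, with bounded support unless the exponential is constant. Normal marginals are thereby excluded.

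We prove all three theorems directly, without (LC) and without the dissertation's conditions (R4)–(R8). The univariate rates are proved as well. About the log-concave estimator we quote only its existence, its shape and its first-order optimality conditions.

The dissertation leaves several conventions implicit, and Section 3.2.4 states how we read them. In particular, the limiting score must have a unique zero on the *closure* of the parameter set. Example 3.5 shows that consistency can otherwise fail.

## 1.2 Density estimation with copulas and shape constraints

Two-stage copula estimation was studied by Genest et al. [1995] with empirical marginals and by Joe [2005] with parametric ones. Liebscher [2005] used kernel marginals to estimate the joint density. Our linearization of the score is the usual one in this literature.

Doss and Wellner [2016] and Kim and Samworth [2016] obtained the Hellinger rate $n^{-2/5}$ for the univariate log-concave estimator by entropy methods. We need, and prove, only the $L_1$ rate.

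Marshall [1970] bounded the error of the integrated Grenander estimator by that of the empirical distribution function. Dümbgen et al. [2007] treated convex densities by arguing between consecutive knots. Kim et al. [2018] adapted that argument to log-concave estimation, for densities that are an exponential times a concave function. They also used the fact that a log-concave function exceeds a log-affine one on an interval. Theirs is the work closest to Section 2, and we borrow both ideas.

For general log-concave densities, Marshall's inequality fails with any constant [Dümbgen and Rufibach, 2009, Section 4]. We get around this by a change of variable and by tail weights of a classical kind [Shorack and Wellner, 1986]. We have not found the resulting Lemma 2.2, or the general $\sqrt n$ bound that it gives, in the literature.

The use of a fixed partition to bound an $L_1$ risk follows Birgé [1989]. Piecewise linear approximations of log-concave densities, like the one below, appear in Chan et al. [2013] and Diakonikolas et al. [2016].

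## 1.3 Rates of convergence

Table 1.1 compares the two proofs. The first two rows hold for all log-concave marginals. The last two need the conditions of Theorems 3.2 and 3.3.

**Table 1.1: Rates and the tools behind them**

| Estimator of | Rate | Boonpatcharanon [2019] | Present proof |
|---|---|---|---|
| marginal distribution function | $n^{-1/2}$ | Kim et al. [2018], under (LC) | Lemma 2.2 |
| marginal density | $n^{-2/5}$ | Doss and Wellner [2016] | Lemma 2.2 and chords |
| copula parameter | $n^{-1/2}$ | entropy, Donsker classes, Nan and Wellner [2013] | first-order Taylor formula |
| joint density | $n^{-2/5}$ | telescoping and Cauchy–Schwarz, under (R8) | one pointwise inequality |

## 1.4 Outline

Section 2 treats the univariate estimator. Section 3 proves the main theorems and closes with the regularity conditions. Section 4 records what remains open.

# 2 Log-concave density estimation

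## 2.1 Definitions and properties

In this section $X_1,\dots,X_n$, $n\ge2$, are independent with a log-concave density $f=e^{\varphi}$ on $\mathbb R$ and distribution function $F$. Let $\mathbb F_n$ be the empirical distribution function. Let $\widehat f=e^{\widehat\varphi}$ be the log-concave maximum likelihood estimator, with distribution function $\widehat F$. Almost surely the observations are distinct and lie in $S=\{0<F<1\}$.

We use three facts from Dümbgen and Rufibach [2009, Theorems 2.1 and 2.4, Corollary 2.5, Lemma A.2].

**(P1)** The function $\widehat\varphi$ exists and is unique. It is concave and piecewise linear on $[X_{(1)},X_{(n)}]$, and equals $-\infty$ elsewhere. Its *knots*, namely $X_{(1)}$, $X_{(n)}$ and the points where its slope changes, are observations.

**(P2)** If $a$ is a knot and $a\le t\le X_{(n)}$, then
$$\int_a^t\widehat F\le\int_a^t\mathbb F_n\qquad\text{and}\qquad \mathbb F_n(a-)\le\widehat F(a)\le\mathbb F_n(a).$$

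**(P3)** On $S$, the ratio $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing.

By (P3), $F$ is log-concave. Differentiating the logarithms of the two ratios also shows that the one-sided derivatives of $\varphi$ satisfy

$$|\varphi'|\le f/\min(F,1-F)\quad\text{on }S. \tag{2.1}$$

## 2.2 Auxiliary results for one dimension

The following standard bound is our only maximal inequality.

**Lemma 2.1.** *Let $(Y_i,w_i)$, $i\le n$, be independent copies of a pair $(Y,w)$ of real random variables with $Ew^2<\infty$. Then*
$$E\sup_t\Big|\frac1n\sum_{i=1}^n w_i1\{Y_i\le t\}-E\big[w1\{Y\le t\}\big]\Big|\le4\sqrt{Ew^2/n}.$$

*Proof.* By symmetrization [van der Vaart and Wellner, 1996, Lemma 2.3.1], the left side is at most $2n^{-1}E\sup_t|\sum_i\varepsilon_iw_i1\{Y_i\le t\}|$, where the $\varepsilon_i$ are independent random signs. Condition on the pairs and order them by $Y_i$. The sums are then values of one martingale, so Doob's $L_2$ inequality bounds the expected supremum by $2(\sum_iw_i^2)^{1/2}$. Jensen's inequality finishes the proof. □

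We now fix a deterministic partition of $S$. For $p=\frac14,\frac18,\frac1{16},\dots$, call the compact intervals
$$\{p\le F\le2p\}\qquad\text{and}\qquad\{p\le1-F\le2p\}$$
*blocks*. Each has probability $p$, and $\min(F,1-F)\ge p$ on it. Given an integer $K\ge1$, cut every block into $K$ closed *cells* of equal length. For a cell $I$, let $p_I$ be the probability of its block. Almost surely no observation is an endpoint of a cell.

For an interval $J$, let $\nu_n(J)$ be its empirical probability minus its true probability. Define
$$\omega_I=p_I^{-1/4}\sup_{J\subset I}|\nu_n(J)|,\qquad W(J)=\sum_{I:\,I\cap J\ne\emptyset}\omega_I,\qquad W=W(\mathbb R),$$
where the supremum is over intervals. Split an interval along the cells, and note that $p_I\le F(s)$ whenever $I$ meets $(-\infty,s]$. This gives

$$|\nu_n(J)|\le W(J),\qquad |\nu_n([a,s])|\le F(s)^{1/4}\,W([a,s]). \tag{2.2}$$

Lemma 2.1 with $Y=X_1$ and $w=1\{X_1\in I\}$ gives $E\sup_{J\subset I}|\nu_n(J)|\le8\sqrt{P(X_1\in I)/n}$. By Cauchy–Schwarz, the cells of a block with probability $p$ contribute at most $8p^{1/4}\sqrt{K/n}$ to $EW$. Hence

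$$EW\le16\sqrt{K/n}\,\sum_{r\ge2}2^{-r/4}\le72\sqrt{K/n}. \tag{2.3}$$

The next lemma is the main step of the paper.

**Lemma 2.2.** *If $a<b$ are consecutive knots, then*
$$\int_a^b(\widehat f-f)_+\le16\,W([a,b]).$$

*Proof.* On $[a,b]$ the function $\widehat\varphi$ is affine, so $\widehat f/f$ is convex. Hence there are points $t\le t'$ in $[a,b]$ such that $\widehat f/f$ is

- at least one and nonincreasing on $(a,t)$,
- at most one on $(t,t')$,
- at least one and nondecreasing on $(t',b)$.

Reflecting the data exchanges the two outer intervals. It therefore suffices to show that $h(t)\le8W([a,b])$, where $h(s)=\int_a^s(\widehat f-f)$. We may assume $t>a$.

By (P3),
$$\frac{h'}{F}=\Big(\frac{\widehat f}{f}-1\Big)\frac fF$$
is nonnegative and nonincreasing on $(a,t)$. Thus $h$ is a nonnegative concave function of the variable $y=\int_a^sF$, and it vanishes at $y=0$. It lies above its chord, so

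$$\frac{h(t)}2\int_a^tF\le\int_a^thF\le F(t)\int_a^th. \tag{2.4}$$

By (P2) and then (2.2),

$$\int_a^th\le\int_a^t\nu_n([a,s])\,ds\le W([a,b])\int_a^tF^{1/4}. \tag{2.5}$$

Finally, log-concavity of $F$ gives $F(t)^{3/4}F(s)^{1/4}\le F\big((s+3t)/4\big)$. Integrating over $s\in[a,t]$,
$$F(t)\int_a^tF^{1/4}\le F(t)^{3/4}\int_a^tF^{1/4}\le4\int_a^tF.$$
Together with (2.4) and (2.5), this yields $h(t)\le8W([a,b])$. □

## 2.3 Global rates of convergence

**Theorem 2.3.** *There is a universal constant $C$ such that, for every log-concave density $f$ on $\mathbb R$ and every $n\ge2$,*
$$E\|\widehat F-F\|_\infty\le Cn^{-1/2},\qquad E\|\widehat f-f\|_1\le Cn^{-2/5}.$$

*Proof.* Let $D=\widehat F-F$. By (P1), (P2) and (2.2), $|D|\le W$ at the knots and outside $[X_{(1)},X_{(n)}]$. Between consecutive knots $a<b$, Lemma 2.2 gives
$$D(b)-16W\le D\le D(a)+16W.$$
Thus $\|D\|_\infty\le17W$, and (2.3) with $K=1$ proves the first bound.

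For the second bound, let $\log g_I$ be the chord of $\varphi$ over the cell $I$, so that $g_I\le f$ on $I$. Since $\widehat\varphi$ is concave, the set $J_I=\{x\in I:\widehat f(x)>g_I(x)\}$ is an interval. On $I\setminus J_I$ we have $\widehat f\le f$, and on $J_I$ we have $(f-\widehat f)_+\le f-g_I$. Therefore

$$\frac12\|\widehat f-f\|_1=\int(\widehat f-f)_+\le\sum_I\int_{J_I}(\widehat f-f)+\sum_I\int_I(f-g_I). \tag{2.6}$$

*The first sum.* Mark an interval between consecutive knots if its interior contains an endpoint of some nonempty $J_I$. A cell $I$ meets at most four marked intervals: at most two contain an endpoint of $I$, and any other must be marked by an endpoint of $J_I$. By Lemma 2.2, the integral of $(\widehat f-f)_+$ over all marked intervals is at most $64W$.

Each $J_I$ is covered by marked intervals, except for the part between the first and last knots $a\le b$ in its closure, if there are any. On that part, (P2) gives
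$$\int_a^b(\widehat f-f)\le\nu_n([a,b])\le\omega_I.$$
The $J_I$ have disjoint interiors, so the first sum is at most $65W$.

*The second sum.* Take a block with probability $p$ and length $\ell$, and let $f^*$ be the maximum of $f$ on it. By (2.1), $|\varphi'|\le f/p$ there. Hence $\varphi$ varies by at most $1$ on the block, which gives $f^*\ell\le ep$.

Let $\delta_I$ be the decrease of $\varphi'$ across the interior of a cell $I$ in this block. The $\delta_I$ add up to at most $2f^*/p$, and on $I$,
$$f-g_I\le f^*(\varphi-\log g_I)\le f^*\delta_I\,\ell/K.$$
The block therefore contributes at most $2(f^*\ell)^2/(pK^2)\le2e^2p/K^2$. The block probabilities add up to one, so the second sum is at most $2e^2/K^2$.

We have shown that $\|\widehat f-f\|_1\le130W+4e^2/K^2$. Apply (2.3) with $K=\lceil n^{1/5}\rceil$. □

# 3 Main theorem and proof

## 3.1 The estimators

From now on $X,X_1,\dots,X_n$ are independent vectors in $\mathbb R^d$ with density (1.1), and $\theta_0\in\Theta\subset\mathbb R^k$. We write $P$ for expectation over $X$ and $\mathbb P_n$ for the sample average. For a tuple $F=(F_1,\dots,F_d)$, put
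$$F(x)=(F_1(x_1),\dots,F_d(x_d)),\qquad \|F\|_\infty=\max_j\|F_j\|_\infty.$$
Define
$$\psi(u,\theta)=\partial_\theta\log c(u;\theta),\qquad\Psi_n(\theta,F)=\mathbb P_n\psi(F(\cdot),\theta),\qquad\Psi(\theta,F)=P\psi(F(\cdot),\theta).$$

Let $\widehat f_{nj}$ be the log-concave estimator from the $j$th coordinates, let $\widehat F_{nj}$ be its distribution function, and put $\widehat F_n=(\widehat F_{n1},\dots,\widehat F_{nd})$. Let $\widehat\theta_n\in\Theta$ be any estimator that solves $\Psi_n(\widehat\theta_n,\widehat F_n)=0$ with probability tending to one. The joint density estimator is
$$\widehat f_n(x)=c(\widehat F_n(x);\widehat\theta_n)\prod_{j=1}^d\widehat f_{nj}(x_j).$$
If $\widehat\theta_n$ is not measurable, probabilities are outer probabilities.

## 3.2 Main theoretical results

The conventions of Section 3.2.4 are in force, and the labelled conditions are listed there. Write
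$$w_j(x)=\partial_{u_j}\psi(F_0(x),\theta_0),\qquad \dot\Psi_\theta=P\,\partial_\theta\psi(F_0(\cdot),\theta_0),\qquad \dot\Psi_F[h]=\sum_{j=1}^d\int w_j(x)h_j(x_j)f_0(x)\,dx,$$
and set
$$\Delta_n=|\widehat\theta_n-\theta_0|+\|\widehat F_n-F_0\|_\infty .$$

Conditions (R1) and (R2) are used only through Lemma 3.4, which provides a constant $L$ such that

$$\sum_{j=1}^d|\partial_{u_j}\psi(u,\theta)|\le L\qquad\text{on }(0,1)^d\times\Theta. \tag{3.1}$$

### 3.2.1 Consistency

**Theorem 3.1.** *In model (1.1), the following limits hold in probability.*

1. *$\|\widehat f_{nj}-f_{0j}\|_1\to0$ for each $j$, and $\|\widehat F_n-F_0\|_\infty\to0$.*
2. *Under (U), (B) and (R1)–(R3), $\widehat\theta_n\to\theta_0$.*
3. *If (R9) also holds, then $\|\widehat f_n-f_0\|_1\to0$.*

*Proof.* Part 1 follows from Theorem 2.3.

For part 2, inequality (3.1) gives
$$\sup_\theta|\Psi_n(\theta,\widehat F_n)-\Psi_n(\theta,F_0)|\le L\|\widehat F_n-F_0\|_\infty=o_p(1).$$
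By (R3), the maps $\Psi_n(\cdot,F_0)$ and $\Psi(\cdot,F_0)$ are Lipschitz with constants $\mathbb P_nm$ and $Pm$. Apply the law of large numbers on a finite $\varepsilon$-net of the bounded set $\Theta$. For every $\varepsilon>0$ this yields
$$\sup_\theta|\Psi_n(\theta,F_0)-\Psi(\theta,F_0)|\le2\varepsilon Pm+o_p(1).$$
Hence $\Psi(\widehat\theta_n,F_0)=o_p(1)$. By (U) and compactness of $\overline\Theta$, $|\Psi(\cdot,F_0)|$ is bounded away from zero outside each neighbourhood of $\theta_0$. Part 2 follows.

For part 3, put $\mu_j=\min(\widehat f_{nj},f_{0j})$, $c_0=c(F_0(x);\theta_0)$ and $\widehat c=c(\widehat F_n(x);\widehat\theta_n)$. At points with $F_0(x)\in(0,1)^d$,
$$\begin{aligned}
f_0-\widehat f_n&\le f_0\Big(1-\prod_j\frac{\mu_j}{f_{0j}}\Big)+(c_0-\widehat c\,)\prod_j\mu_j\\
&\le f_0\sum_j\Big(1-\frac{\mu_j}{f_{0j}}\Big)+|c_0-\widehat c\,|\prod_jf_{0j}.
\end{aligned}$$
The last expression is nonnegative, so it bounds $(f_0-\widehat f_n)_+$. Both $f_0$ and $\widehat f_n$ are densities, so this positive part integrates to $\frac12\|\widehat f_n-f_0\|_1$.

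Since $f_0$ has marginals $f_{0j}$, the $j$th summand integrates to
$$\int(f_{0j}-\mu_j)=\tfrac12\|\widehat f_{nj}-f_{0j}\|_1.$$
For the remaining term, write $\widehat c-c_0$ as the integral of the derivative of $c$ along the segment from $(F_0,\theta_0)$ to $(\widehat F_n,\widehat\theta_n)$. Once this segment lies in the neighbourhood of (R9), Fubini's theorem bounds the integral of that term by $M_9\Delta_n$. Thus, whenever $\Delta_n$ is below a fixed positive constant,

$$\|\widehat f_n-f_0\|_1\le\sum_{j=1}^d\|\widehat f_{nj}-f_{0j}\|_1+2M_9\Delta_n. \tag{3.2}$$

Parts 1 and 2 now give part 3. □

### 3.2.2 Rate of convergence

**Theorem 3.2.** *In model (1.1), assume that $\widehat\theta_n$ is consistent, that $\Psi(\theta_0,F_0)=0$, that (R1)–(R3) hold, and that $\dot\Psi_\theta$ is nonsingular. Then $\widehat\theta_n-\theta_0=O_p(n^{-1/2})$ and*
$$\sqrt n(\widehat\theta_n-\theta_0)=\sqrt n\,(-\dot\Psi_\theta)^{-1}\Big\{(\Psi_n-\Psi)(\theta_0,F_0)+\dot\Psi_F[\widehat F_n-F_0]\Big\}+o_p(1).$$

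**Theorem 3.3.** *Under the conditions of Theorem 3.2 and (R9),*
$$\int|\widehat f_n(x)-f_0(x)|\,dx=O_p(n^{-2/5}).$$

*Proof of Theorem 3.2.* Put $D_j(x)=(\widehat F_{nj}-F_{0j})(x_j)$. For $\eta\ge0$, let $\rho(x,\eta)$ be the supremum of
$$\big|\partial_\theta\psi(F_0(x),\theta)-\partial_\theta\psi(F_0(x),\theta_0)\big|+\sum_j\big|\partial_{u_j}\psi(u,\theta)-w_j(x)\big|$$
over $\theta\in\Theta$ and $u\in(0,1)^d$ with $|\theta-\theta_0|\le\eta$ and $\max_j|u_j-F_{0j}(x_j)|\le\eta$.

By (R3) and (3.1), $\rho\le2m+2L$. By continuity, $\rho(X,\eta)\downarrow0$ almost surely as $\eta\downarrow0$. Since $\Delta_n=o_p(1)$, dominated convergence and Markov's inequality give $\mathbb P_n\rho(\cdot,\Delta_n)=o_p(1)$.

Now expand $\psi$ to first order, moving first $\theta$ from $\theta_0$ to $\widehat\theta_n$ and then $u$ from $F_0(X_i)$ to $\widehat F_n(X_i)$. The averaged remainder is at most $\Delta_n\mathbb P_n\rho(\cdot,\Delta_n)$. Also $\mathbb P_n\partial_\theta\psi(F_0(\cdot),\theta_0)\to\dot\Psi_\theta$ by the law of large numbers. Hence

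$$0=\Psi_n(\theta_0,F_0)+\dot\Psi_\theta(\widehat\theta_n-\theta_0)+\sum_j\mathbb P_n[w_jD_j]+o_p(\Delta_n). \tag{3.3}$$

The first term is an average of bounded centred variables, so it is $O_p(n^{-1/2})$. The sum is at most $L\|\widehat F_n-F_0\|_\infty$ in norm, which is $O_p(n^{-1/2})$ by Theorem 2.3. As $\dot\Psi_\theta$ is nonsingular, (3.3) gives $\Delta_n=O_p(n^{-1/2})+o_p(\Delta_n)$. Therefore $\Delta_n=O_p(n^{-1/2})$.

It remains to replace $\mathbb P_n$ by $P$ in the sum. We have
$$D_j(x)=-\int1\{x_j\le t\}\,(\widehat f_{nj}-f_{0j})(t)\,dt.$$
Fubini's theorem, Lemma 2.1 for each coordinate of $w_j$, and Theorem 3.1(1) then give

$$\big|(\mathbb P_n-P)[w_jD_j]\big|\le\sup_t\big|(\mathbb P_n-P)[w_j1\{x_j\le t\}]\big|\;\|\widehat f_{nj}-f_{0j}\|_1=o_p(n^{-1/2}). \tag{3.4}$$

Since $\sum_jP[w_jD_j]=\dot\Psi_F[\widehat F_n-F_0]$, solving (3.3) for $\widehat\theta_n-\theta_0$ proves the expansion. □

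*Proof of Theorem 3.3.* In (3.2), the sum is $O_p(n^{-2/5})$ by Theorem 2.3, and $\Delta_n=O_p(n^{-1/2})$ by the preceding proof. □

### 3.2.3 Support for the proofs

**Lemma 3.4.** *Conditions (R1) and (R2) imply (3.1).*

*Proof.* Choose $N\ge3$ so that $2/N$ is smaller than the radius of the neighbourhood in (R2). Given $u\in(0,1)^d$, let $Q_j$ be an interval nearest to $u_j$ among $[i/N,(i+1)/N]$, $1\le i\le N-2$. Let $T_j$ equal $u_j$ on the convex hull of $Q_j\cup\{u_j\}$, and extend it linearly to $T_j(0)=0$ and $T_j(1)=1$.

The map $T_j$ is nondecreasing and moves no point by more than $2/N$. Hence $F=(T_j\circ F_{0j})_{j\le d}$ lies in the neighbourhood. Moreover $F(X)=u$ whenever $F_0(X)\in\prod_jQ_j$. There are finitely many such boxes and $c(\cdot;\theta_0)>0$, so their probabilities have a lower bound $q>0$.

Condition (R2) now gives $|\partial_{u_j}\partial_{u_l}\psi(u,\theta)|\le M_2/q$ for all $u$ and $\theta$. Consequently
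$$|\partial_{u_j}\psi(u,\theta)|\le|\partial_{u_j}\psi(F_0(X),\theta)|+dM_2/q.$$
Take expectations and apply (R1). □

The dissertation's rate theorems also assume (R6), which gives (3.1) without any reference to neighbourhoods. It bounds $|\partial_{u_j}\psi(F(x),\theta)|$ by an almost surely finite $\xi(x)$. The bound covers all $\theta$ and all $F$ whose densities are log-concave, at most $M$, and at least $1/M$ on $[-1,1]$. Here $M$ is large, and the data are normalized so that $[-1,1]$ is interior to each marginal support.

To deduce (3.1), pick in each orthant a point $x$ with $\xi(x)<\infty$ and $1<|x_j|<2$ for all $j$. For $M\ge6$, uniform marginals make $F_j(x_j)$ take every value in $(0,\frac12]$ if $x_j<0$, and every value in $[\frac12,1)$ if $x_j>0$. The largest of these $2^d$ values of $\xi$ therefore bounds the derivative on the whole open cube.

### 3.2.4 Regularity conditions

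We make explicit three conventions that underlie the Taylor expansions in Boonpatcharanon [2019].

- The set $\Theta$ is convex, and each $c(\cdot;\theta)$ is a copula density that is positive on $(0,1)^d$.
- The functions $c$ and $\psi$ are continuous on $[0,1]^d\times\Theta$. The boundary is included because $\widehat F_{nj}$ equals $0$ and $1$ at the extreme observations. The derivatives below are continuous on $(0,1)^d\times\Theta$, and we take them to be zero on the boundary of the cube.
- A neighbourhood of $F_0$ is a $\|\cdot\|_\infty$ ball in the set of $d$-tuples of continuous distribution functions. The dissertation likewise applies (R2) and (R9) at intermediate points outside the log-concave class.

The conditions keep their original labels.

**(U)** The point $\theta_0$ is the only zero of $\Psi(\cdot,F_0)$. If $\Theta$ is not closed, this refers to the continuous extension to $\overline\Theta$, which exists by (R3).

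**(B)** The set $\Theta$ is bounded.

**(R1)** $E|\partial_{u_j}\psi(F_0(X),\theta)|\le M_1$ for all $j$ and $\theta$.

**(R2)** $E|\partial_{u_j}\partial_{u_l}\psi(F(X),\theta)|\le M_2$ for all $j$, $l$, $\theta$ and all $F$ in a neighbourhood of $F_0$.

**(R3)** $\sup_\theta|\partial_\theta\psi(F_0(x),\theta)|\le m(x)$, where $Pm<\infty$.

**(R9)** For all $(F,\theta)$ in a neighbourhood of $(F_0,\theta_0)$,
$$\int\Big\{\sum_j|\partial_{u_j}c(F(x);\theta)|+|\partial_\theta c(F(x);\theta)|\Big\}\prod_jf_{0j}(x_j)\,dx\le M_9.$$

The original (R9) has no weight $\prod_jf_{0j}$. It implies ours, because log-concave densities are bounded. Nonsingularity of $\dot\Psi_\theta$ is presupposed in the original Theorem 5.2, whose conclusion contains the inverse.

The closure in (U) is used only for consistency of $\widehat\theta_n$. The next example shows that it cannot be omitted.

**Example 3.5.** Let $d=2$, $\Theta=(-1,1)$, $\theta_0=0$ and
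$$c(u;\theta)=1+r\cos z,\qquad r=\tfrac12\sin(\pi\theta/2),\qquad z=2\pi(u_1-u_2)-\theta.$$
The family is smooth on $[0,1]^2\times\overline\Theta$, so (B) and (R1)–(R3) hold. Under $\theta_0$, the angle $z$ is uniform modulo $2\pi$ and independent of each single coordinate. Hence
$$\Psi(\theta,F_0)=r'(\theta)\,E\frac{\cos z}{1+r\cos z}.$$
This has the sign of $-\theta$ on $\Theta$, so its only zero in $\Theta$ is $0$. It also vanishes at $\theta=1$.

Each $\partial_{u_j}\psi(\cdot,1)$ is the derivative of a periodic function of $z$, so it has conditional mean zero given the $j$th coordinate. Taylor's formula in $u$ and the argument for (3.4) give
$$\sqrt n\,\Psi_n(1,\widehat F_n)=\sqrt n\,\Psi_n(1,F_0)+o_p(1),$$
which has a centred, nondegenerate normal limit. With probability tending to $\frac12$, we therefore have $\Psi_n(\frac12,\widehat F_n)<0<\Psi_n(1,\widehat F_n)$. On that event the score equation has a root in $(\frac12,1)$, and an estimator that selects it is inconsistent.

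# 4 Further research

Lemma 3.4 shows that the regularity conditions force the score to be Lipschitz on the unit cube. They hold, for instance, for the Farlie–Gumbel–Morgenstern family with $\Theta$ a compact subinterval of $(-1,1)$. They exclude the Gaussian family, both here and in the dissertation, and it would be useful to treat such unbounded scores.

The limiting distribution of $\widehat\theta_n$ is also not determined here. Theorem 3.2 reduces that question to the joint behaviour of $\Psi_n(\theta_0,F_0)$ and $\dot\Psi_F[\widehat F_n-F_0]$.
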